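# Gaussian Process Thompson Sampling in Polylogarithmic Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is a standard method for Bayesian optimization. In each round it queries the global maximizer of a function drawn from a Gaussian process posterior. Existing analyses either assume an oracle for this maximization or search a grid whose size is polynomial in the number of rounds $T$. We show that the oracle can be implemented in polylogarithmic time, for every Matérn prior in every fixed dimension. On the grid of all $B$-bit points of the unit cube, our policy produces a trajectory within total variation distance $\varepsilon$ of exact TS. Its expected cost per round, including the global maximization, is polynomial in $B+\log(T/\varepsilon)$. The main step shows that, at every scale, the near-optimal set of a sample path meets only polylogarithmically many dyadic cubes in expectation. The same fact gives an $\tilde O(\sqrt T)$ Bayesian regret bound for TS at every smoothness level. Thus TS attains $\tilde O(\sqrt T)$ regret in $\tilde O(T)$ expected total time.

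## 1 Introduction

Bayesian optimization maximizes an unknown function $f$ from noisy evaluations, using a Gaussian process (GP) prior. It is used in hyperparameter tuning and experimental design, often with a Matérn kernel of smoothness $\nu$ on a domain of small dimension $d$. Thompson sampling draws a function from the current posterior and evaluates $f$ at its maximizer (Russo and Van Roy, 2014; Kandasamy et al., 2018). Sampling this maximizer is also a subroutine of predictive entropy search (Hernández-Lobato et al., 2014).

The rule is expensive to carry out. A posterior path is not concave, and for $\nu\le1$ it is not differentiable. The direct implementation samples the path on $M$ candidate points, at a cost of $O((t+M)^3)$ in round $t$. Controlling the discretization error requires $M$ to be polynomial in $T$. Faster linear algebra does not remove this obstacle, since reading the $M$ values already takes polynomial time.

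One line of work reduces the cost by approximating the posterior with Fourier features or inducing points (Mutný and Krause, 2018; Calandriello et al., 2019; Wilson et al., 2020; Vakili et al., 2021b). The available guarantees for Matérn kernels need polynomially many features, and the global maximization remains. Another line replaces the policy by a tree search (Shekhar and Javidi, 2018; Salgia et al., 2021; Rando et al., 2022), with runtime bounds that are still polynomial per round for these kernels. This leaves the following question.

*Can Thompson sampling itself, including the global maximization, be run to high accuracy in polylogarithmic time per round?*

**Special case of noiseless search.** Grill et al. (2018) find an $\varepsilon$-maximum of a Brownian path with $O(\log^2(1/\varepsilon))$ exact evaluations. For smooth paths with a nondegenerate maximum, de Freitas et al. (2012) prove exponential convergence of a branch and bound method. These results count evaluations of a prior path. They do not cover rough fields in several dimensions, or the cost of generating a path conditioned on noisy data.

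**Main contribution.** We answer the question affirmatively for all $\nu>0$ and all fixed $d$. Let $\alpha=\min\{\nu,2\}$ and $\Lambda=B+\log(T/\varepsilon)$, where $2^{-B}$ is the mesh of the action grid.

- We sample the posterior law of the maximizer over more than $2^{Bd}$ points, to expected total variation error $\varepsilon$, in expected time $\Lambda^{O(d/\alpha)}$ (Theorem 1). The data may be collected by any adaptive policy.
- TS has Bayesian regret $\tilde O(\sqrt T)$ on every compact action set in the unit cube (Theorem 2). The general bound based on maximum information gain is $\tilde O(T^{(\nu+d)/(2\nu+d)})$ (Srinivas et al., 2010; Russo and Van Roy, 2014; Vakili et al., 2021a).
- The resulting policy reproduces TS and has $\tilde O(\sqrt T)$ regret in $\tilde O(T)$ expected total time (Theorem 3).

We know of no earlier implementation of TS with polylogarithmic cost for a Matérn prior. The guarantees are averages under the Bayesian model. The exponents of the logarithms are large, and we make no claim about practical speed.

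The analysis rests on two observations. First, a posterior path is distributed as a prior path once the data are averaged out. The cost of searching it can therefore be analyzed without reference to the observation points. Second, if a small cube contains a nearly optimal point, a perturbation of small kernel norm moves the maximizer next to that cube. Such a perturbation barely changes the law of the path. Since the maximizer is next to only a bounded number of cubes, few cubes can be nearly optimal.

**Other related work.** Our search is a branch and bound method of the kind studied by Munos (2011), where the number of nearly optimal cells enters as an assumption. Molchan (1999) used Gaussian shifts and the location of the maximum to study small values of the maximum of fractional Brownian motion, and the proof of Lemma 3 is related to that argument.

Regret $\tilde O(\sqrt T)$ is known for elimination algorithms in one dimension, with $\nu>2$ (Scarlett, 2018) or a Brownian prior (Wang et al., 2022). High probability bounds of this order are known for GP-UCB and TS when the paths are smooth enough to be quadratic at the maximum (Iwazaki, 2025; Takeno and Iwazaki, 2026). As in those two papers, we localize the information gain near the maximizer. We also use the technique of Janz et al. (2020) and Vakili and Olkhovskaya (2023), who work with cubes so small that each has logarithmic information gain.

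Fast GP regression has a large literature. Polylogarithmic online updates are known for the Gaussian kernel (Jézéquel et al., 2019), and exact fast solvers for half-integer Matérn kernels on the line (Chen et al., 2022). Schäfer et al. (2021a,b) give nearly linear time factorizations for Green's functions of elliptic boundary value problems on homogeneously spaced points. Angleitner et al. (2021) prove that certain inverse interpolation matrices have hierarchical approximations. Our search needs sequential updates at highly clustered points for arbitrary $\nu$. These results do not cover that case, so we prove the required subroutine in Appendix E.

## 2 Preliminaries and Problem Formulation

Throughout, $\mathcal X=[0,1]^d$ and $T\ge2$. Constants $c,C>0$, and multiplicative constants hidden in asymptotic notation, depend only on $d$, the kernel and the noise level. Constants hidden in the exponents $O(d)$ and $O(d/\alpha)$ are absolute. The notation $\tilde O$ also hides powers of $\log T$.

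### 2.1 Bayesian Optimization and Thompson Sampling

Let $f$ be a centered GP on $\mathcal X$ with kernel $k$ and continuous paths. Let $\mathcal Z\subseteq\mathcal X$ be a nonempty compact action set. In round $t$, a policy selects $x_t\in\mathcal Z$ using the history $\mathcal H_{t-1}$ and private randomness. It observes $y_t=f(x_t)+e_t$, where the $e_t\sim N(0,\lambda^2)$ are independent and $\lambda>0$ is known. The Bayesian regret is
$$\mathcal R_{\mathcal Z}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal Z}f-f(x_t)\Big).$$

For our kernels, the maximizer $x^\star$ of $f$ on $\mathcal Z$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). TS draws $f_t$ from the law of $f$ given $\mathcal H_{t-1}$, conditionally independently of $f$, and plays $x_t=\arg\max_{\mathcal Z}f_t$.

For computational statements, the action set is the grid
$$\mathcal Z_B=\{0,2^{-B},2\cdot2^{-B},\dots,1\}^d,\qquad M=|\mathcal Z_B|=(2^B+1)^d,\qquad B\ge1.$$
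We charge unit time for a real arithmetic operation, comparison, elementary function or standard normal draw. Grid indices are integers of $O(B)$ bits.

### 2.2 Gaussian Process Regression

Suppose $y$ is a vector of observations at $x_1,\dots,x_m$, with independent Gaussian noise whose variances form a diagonal matrix $D$. Let $K=[k(x_i,x_j)]_{i,j}$ and $k_x=[k(x_i,x)]_i$. The posterior is a GP with mean and variance
$$\mu(x)=k_x^\top(K+D)^{-1}y,\qquad \sigma^2(x)=k(x,x)-k_x^\top(K+D)^{-1}k_x.\tag{1}$$
This also holds for adaptively chosen points. We write $\sigma_t$ for the posterior standard deviation given $\mathcal H_t$, and $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space.

### 2.3 Technical Assumption

**Assumption 1.** The kernel has $k(x,x)=1$ and a fixed length scale. It is either Matérn with smoothness $\nu>0$, in which case $\alpha=\min\{\nu,2\}$, or squared exponential, in which case $\alpha=2$.

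This assumption is in force throughout. A *cube* is a closed dyadic subcube of $\mathcal X$. For a cube $U$, let $I_Uf$ be the multilinear interpolant of the values of $f$ at its $2^d$ corners. Each value $I_Uf(x)$, $x\in U$, is a convex combination of the corner values.

**Lemma 1 (Local scaling).** Let $U$ be a cube with side $\rho$ and center $z$.

(a) For $x\in U$, $\operatorname{Var}(f(x)-I_Uf(x))\le C\rho^{2\alpha}\log(e/\rho)$.

(b) There is a function $\varphi$ with $\|\varphi\|_k\le1$ such that $\varphi(x)-\varphi(x')\ge c_1\rho^\alpha$ for all $x\in U$ and all $x'\in\mathcal X$ with $\|x'-z\|\ge\sqrt d\,\rho$. Here $c_1>0$ is a constant.

(c) For $x,x'\in\mathcal X$, $\operatorname{Var}(f(x)-f(x'))\ge c\|x-x'\|^2$.

Part (a) says that the corners determine the path to accuracy about $\rho^\alpha$. Part (b) says that a cube can be raised by about the same amount at unit cost in norm.

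## 3 Domain Partitioning Thompson Sampling Policy

The policy reveals a posterior path only at the points that a dyadic search asks for.

### 3.1 Evaluating a Posterior Path on Demand

We use the following subroutine for pointwise computations.

**Lemma 2 (Pointwise posterior computations).** Let $n\ge1$ and $\tau,\eta\in(0,1)$. There is a deterministic data structure that holds up to $n$ observations on $\mathcal Z_B$, each with its own noise variance of at least $\tau^2$. It can insert an observation and undo the latest remaining insertion. Given $x\in\mathcal Z_B$, it returns estimates of (1) satisfying
$$|\hat\mu-\mu(x)|\le\eta\|y\|,\qquad|\hat\sigma^2-\sigma^2(x)|\le\eta.$$
Initialization and each operation take time $(B+\log(2n/(\tau\eta)))^{O(d)}$.

Fix $\varepsilon\in(0,1)$ and a sufficiently large constant $C_*$. Set
$$\Lambda=B+\log(T/\varepsilon),\quad w_\ell=C_*\Lambda2^{-\alpha\ell},\quad\xi=e^{-C_*\Lambda},\quad\tau=\xi^2,\quad\eta=\tau^3,\quad n=T+M.\tag{2}$$
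Real observations are inserted with variance $\lambda^2\ge\tau^2$. To *evaluate* a new point $x$, we query the structure and draw
$$Y(x)\sim N\big(\hat\mu,\ \max\{\hat\sigma^2,0\}+\tau^2\big).$$
We then insert $(x,Y(x))$ as a temporary observation with variance $\tau^2$. With exact queries, these draws would be the values of a single posterior path, each perturbed by independent noise of variance $\tau^2$. They are simulated and use no evaluations of the objective $f$.

### 3.2 Dyadic-TS

**Algorithm 1 (Sampling the maximizer).**

1. Let $\mathcal A_0=\{\mathcal X\}$.
2. For $\ell=0,\dots,B$:
   - Evaluate every corner of a cube in $\mathcal A_\ell$ that has not been evaluated in this call.
   - Let $m_\ell$ be the largest value of $Y$ seen in this call.
   - Keep the cubes of $\mathcal A_\ell$ that have a corner $v$ with $Y(v)\ge m_\ell-w_\ell$.
   - If $\ell<B$, let $\mathcal A_{\ell+1}$ consist of the $2^d$ children of each kept cube.
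3. Undo the temporary insertions. Return the evaluated point with the largest value of $Y$.

In each round, the policy *Dyadic-TS* calls Algorithm 1, plays the returned point and inserts the resulting observation.

**Runtime complexity.** By Lemma 2, each visited cube costs $\Lambda^{O(d)}$. A call visits at most $2M$ cubes and evaluates at most $M$ points. The next section shows that the expected number of visited cubes is polynomial in $\Lambda$.

## 4 Main Results and Regret Analysis

We first bound the size of the near-optimal set. This bound controls both the runtime and the regret. Proofs are in the appendix.

### 4.1 The Near-Optimal Set of a Sample Path

**Definition 1.** For $\Delta>0$, let $S_f(\Delta)=\{x\in\mathcal Z:f(x)\ge\max_{\mathcal Z}f-\Delta\}$. Let $\mathcal N_f(\rho,\Delta)$ be the number of cubes of side $\rho$ that meet $S_f(\Delta)$.

**Lemma 3 (Number of near-optimal cubes).** For every action set $\mathcal Z$, dyadic $\rho\le1$ and $\Delta>0$,
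$$\mathbb E\,\mathcal N_f(\rho,\Delta)\le C\left(1+\frac{\Delta\sqrt{\log(e/\rho)}}{\rho^\alpha}\right)^{d/\alpha}.$$

The lemma needs no condition on the shape of the maximum or on its distance from the boundary.

### 4.2 Accuracy and Runtime of the Sampler

**Theorem 1 (Sampling the maximizer).** Let $\mathcal Z=\mathcal Z_B$, and let $\mathcal H_t$, $t\le T$, be generated by any policy. Each observation is inserted in time $\Lambda^{O(d)}$. The output $\hat x$ of Algorithm 1 then satisfies
$$\mathbb E\Big[\operatorname{TV}\big(\operatorname{Law}(\hat x\mid\mathcal H_t),\ \operatorname{Law}(x^\star\mid\mathcal H_t)\big)\Big]\le\varepsilon.$$
In expectation, the call evaluates $O(\Lambda^{1+3d/(2\alpha)})$ points and takes time $\Lambda^{O(d/\alpha)}$.

### 4.3 Regret of Thompson Sampling

The next lemma is a version of the domain-dependent information gain bound of Vakili and Olkhovskaya (2023, Lemma 2). We prove it by interpolation, which avoids assumptions on eigenfunctions.

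**Lemma 4 (Local information gain).** The kernel matrix $K$ of any $m$ points in a cube of side $\rho$ satisfies
$$\log\det(I+\lambda^{-2}K)\le2^d\log(1+2m/\lambda^2)+Cm\rho^{2\alpha}\log(e/\rho).$$

Consider rounds in which the posterior standard deviation at the played point is about $s$. A symmetry argument lets us count only those that are also $\tilde O(s)$-optimal. By Lemma 3, they lie in polylogarithmically many cubes of side about $s^{1/\alpha}$. By Lemma 4, each cube contains $\tilde O(s^{-2})$ of them.

**Theorem 2 (Regret of TS).** On every action set $\mathcal Z$, including $\mathcal Z=\mathcal X$, exact TS satisfies
$$\mathcal R_{\mathcal Z}(T)\le C\sqrt T\,(\log T)^{\frac32+\frac{3d}{4\alpha}}.$$

For $d=1$ and $\nu>2$, this matches the $\Omega(\sqrt T)$ lower bound of Scarlett (2018) up to logarithmic factors. We do not prove a lower bound in the remaining cases.

**Theorem 3 (Dyadic-TS).** Run Dyadic-TS with $\varepsilon/T$ in place of $\varepsilon$ in (2).

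(a) The law of $(f,x_1,y_1,\dots,x_T,y_T)$ is within total variation distance $\varepsilon$ of its law under exact TS on $\mathcal Z_B$.

(b) Every round takes expected time $(B+\log(T/\varepsilon))^{O(d/\alpha)}$.

(c) With $\varepsilon=1/T$ and $B=\lceil C\log T\rceil$ for a large enough $C$, the expected total time is $\tilde O(T)$. The regret against the continuous maximum is $\mathcal R_{\mathcal X}(T)=\tilde O(\sqrt T)$.

## 5 Conclusion

Under a Matérn prior in fixed dimension, Thompson sampling needs no optimization oracle. Its action can be sampled to inverse polynomial accuracy in polylogarithmic expected time, and its Bayesian regret is $\tilde O(\sqrt T)$. Both statements follow from the small number of near-optimal cubes of a prior path. Our argument requires the objective to be drawn from the prior. It does not address worst-case data, or the exact maximization of an upper confidence bound, which is not distributed as a prior path.

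## Appendix A. Standard Facts

**Kernel representations.** The Matérn kernel has spectral density comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$. Consequently,
$$\|\varphi\|_k^2\le C\int(1+\|\omega\|^2)^{\nu+d/2}|\hat\varphi(\omega)|^2\,d\omega .$$
With length scale $l$, it is also a mixture of Gaussian kernels:
$$k(x,x')=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\Big(\nu s-e^s-\frac{\nu\|x-x'\|^2}{2l^2}e^{-s}\Big)\,ds.\tag{3}$$

**Continuity.** The spectral decay and Kolmogorov's continuity theorem give $\mathbb E\|f\|_\infty^2\le C$ and, for some constant $a>0$,
$$\operatorname{Var}(f(x)-f(x'))\le C\|x-x'\|^{2a},\qquad\mathbb E\sup_{\|x-x'\|\le r}|f(x)-f(x')|\le Cr^a.\tag{4}$$

**Cameron–Martin theorem** (Bogachev, 1998, Section 2.4). If $\|h\|_k<\infty$, the law of $f+h$ has a density with respect to the law of $f$. Under the law of $f+h$, the logarithm of this density is $N(\|h\|_k^2/2,\|h\|_k^2)$.

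If $\|h\|_k\le1/q$ with $q\ge1$, this logarithm exceeds $3/2$ with probability at most $e^{-q^2/2}$. Hence, for every measurable set $E$ of paths,
$$\mathbb P(f+h\in E)\le e^{3/2}\,\mathbb P(f\in E)+e^{-q^2/2}.\tag{5}$$

**Distance between normal laws** (Devroye et al., 2018, Theorem 1.3). We have
$$\operatorname{TV}\big(N(m_1,s_1^2),N(m_2,s_2^2)\big)\le\frac{3|s_1^2-s_2^2|}{2s_1^2}+\frac{|m_1-m_2|}{2s_1}.\tag{6}$$

**Trapezoidal rule** (Trefethen and Weideman, 2014, Theorem 5.1). Let $F$ be analytic in the strip $|\operatorname{Im}s|<b$ and tend to zero uniformly at infinity there. Suppose the integral of $|F|$ along each horizontal line in the strip is at most $W$. Then, for every $h>0$,
$$\Big|h\sum_{j\in\mathbb Z}F(jh)-\int_{\mathbb R}F\Big|\le\frac{2W}{e^{2\pi b/h}-1}.$$

## Appendix B. Proof of Lemmas 1 (Local Scaling) and 3 (Near-Optimal Cubes)

### B.1 Proof of Lemma 1

(a) Write $I_Uf(x)=\sum_va_vf(v)$, where $v$ ranges over the corners. The weights satisfy $a_v\ge0$, $\sum_va_v=1$ and $\sum_va_vv=x$. Since $|e^{is}-1-is|\le s^2/2$,
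$$\Big|e^{i\omega\cdot x}-\sum_va_ve^{i\omega\cdot v}\Big|\le\min\{2,\ d\rho^2\|\omega\|^2/2\}.$$
The variance is the integral of the square of the left side against the spectral density. Split this integral at $\|\omega\|=1/\rho$. The result is $O(\rho^{2\nu})$ for $\nu<2$, $O(\rho^4\log(e/\rho))$ for $\nu=2$, and $O(\rho^4)$ in the other cases.

(b) Suppose $\nu<2$. Fix a smooth $\chi$ that equals $1$ for $\|x\|\le\sqrt d/2$ and $0$ for $\|x\|\ge\sqrt d$. Then
$$\|\chi((\cdot-z)/\rho)\|_k^2\le C\rho^d\int(1+\|\omega\|^2/\rho^2)^{\nu+d/2}|\hat\chi(\omega)|^2\,d\omega\le C\rho^{-2\nu}.$$
So $\varphi=c_1\rho^\nu\chi((\cdot-z)/\rho)$ works for small enough $c_1$.

For the other cases, write $k(x,x')=F(\|x-x'\|^2)$. For all our kernels, $F$ is a mixture of decreasing exponentials, so $F'\le-c$ on $(0,d]$. Take $\varphi=k(\cdot,z)$, which has norm $1$. For $x,x'$ as in the statement,
$$\varphi(x)-\varphi(x')\ge c\,(d\rho^2-d\rho^2/4).$$

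(c) The variance equals $2(F(0)-F(\|x-x'\|^2))$, and the same bound on $F'$ applies. ∎

### B.2 Proof of Lemma 3

Let $q=\sqrt{2d\log(e/\rho)}$, so that $q\ge1$ and $e^{-q^2/2}\le\rho^d$. First consider a dyadic $r\in[\rho,1]$ with
$$c_1r^\alpha>q\Delta.\tag{7}$$

For a cube $U$ with side $r$ and center $z$, let $E_U$ be the set of paths all of whose maximizers on $\mathcal Z$ lie within distance $\sqrt d\,r$ of $z$. Take $\varphi$ from Lemma 1(b) and set $h=\varphi/q$.

Suppose $x\in U\cap S_f(\Delta)$. For every $x'\in\mathcal Z$ with $\|x'-z\|\ge\sqrt d\,r$,
$$(f+h)(x)-(f+h)(x')\ge-\Delta+c_1r^\alpha/q>0.$$
Thus $f+h\in E_U$. By (5),
$$\mathbb P\big(U\cap S_f(\Delta)\ne\emptyset\big)\le e^{3/2}\,\mathbb P(f\in E_U)+\rho^d.$$

Any path belongs to at most $(2\sqrt d+1)^d$ of the sets $E_U$, and there are $r^{-d}\le\rho^{-d}$ cubes. Summing over $U$ gives
$$\mathbb E\,\mathcal N_f(r,\Delta)\le e^{3/2}(2\sqrt d+1)^d+1.\tag{8}$$

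Now take the smallest dyadic $r\in[\rho,1]$ that satisfies (7). If there is none, take $r=1$, for which (8) is trivial. In both cases,
$$r\le\max\{\rho,\ 2(q\Delta/c_1)^{1/\alpha}\}.$$
Every cube of side $\rho$ that meets $S_f(\Delta)$ has an ancestor of side $r$ that meets it. Hence $\mathcal N_f(\rho,\Delta)\le(r/\rho)^d\mathcal N_f(r,\Delta)$, and the lemma follows. ∎

## Appendix C. Proof of Theorem 1 (Sampling the Maximizer)

Let $\varepsilon'=\varepsilon/M$. The quantities $T$, $M$ and $1/\varepsilon'$ are at most $e^{C\Lambda}$, with $C$ independent of $C_*$.

**The ideal run.** Draw $g$ from the posterior given $\mathcal H_t$. For $x\in\mathcal Z_B$, set $Y(x)=g(x)+\tau\zeta_x$, with independent standard normal $\zeta_x$. The *ideal run* is Algorithm 1 using these values.

Given $\mathcal H_t$, the maximizer $x_g$ of $g$ on $\mathcal Z_B$ has the same law as $x^\star$. Unconditionally, $g$ has the prior law, because
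$$\mathbb P(g\in E)=\mathbb E\,\mathbb P(f\in E\mid\mathcal H_t)=\mathbb P(f\in E).$$

Consider the following three events.

1. For all $\ell\le B$, all cubes $U$ of side $2^{-\ell}$ and all $x\in U\cap\mathcal Z_B$, we have $|g(x)-I_Ug(x)|\le w_\ell/2$.
2. For all $x\in\mathcal Z_B$, we have $|Y(x)-g(x)|\le\xi$.
3. For all distinct $x,x'\in\mathcal Z_B$, we have $|g(x)-g(x')|>2\xi$.

By Lemma 1(a) and a Gaussian tail bound, the first fails with probability at most $2(B+1)2^dM e^{-cC_*^2\Lambda}$. By Chebyshev's inequality, the second fails with probability at most $M\xi^2$. By Lemma 1(c), the density of $g(x)-g(x')$ is at most $C2^B$, so the third fails with probability at most $CM^22^B\xi$. For large $C_*$, each bound is at most $\varepsilon'/4$, and $\xi\le w_B/4$.

**Correctness of the ideal run.** Assume the three events, and let $g^\star=g(x_g)$. Suppose $U\in\mathcal A_\ell$ contains $x_g$, as holds for $\ell=0$. Since $I_Ug(x_g)$ is a convex combination of corner values, some corner $v$ has $g(v)\ge g^\star-w_\ell/2$. Also $m_\ell\le g^\star+\xi$. Therefore
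$$Y(v)\ge g^\star-w_\ell/2-\xi\ge m_\ell-w_\ell,\tag{9}$$
and $U$ is kept. By induction, $x_g$ belongs to a cube of $\mathcal A_B$. It is a corner of that cube, so it is evaluated. Events 2 and 3 imply that it is returned.

**Cost of the ideal run.** The first inequality in (9) gives $m_\ell\ge g^\star-w_\ell/2-\xi$. Every kept cube thus has a corner at which
$$g\ge m_\ell-w_\ell-\xi\ge g^\star-2w_\ell.$$
On the three events, at most $\mathcal N_g(2^{-\ell},2w_\ell)$ cubes are kept at level $\ell$. Since $g$ has the prior law, Lemma 3 gives
$$\mathbb E\,\mathcal N_g(2^{-\ell},2w_\ell)=O(\Lambda^{3d/(2\alpha)}).\tag{10}$$

**Coupling with the actual run.** In the ideal run, condition on $\mathcal H_t$ and the values revealed so far. The next value has law $N(\mu(x),\sigma^2(x)+\tau^2)$, where (1) is applied to the real and temporary observations together.

As long as the two runs agree, couple their next draws maximally. By Lemma 2 and (6), the draws differ with probability at most $2\tau+\tau^2\|y\|$.

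Along the ideal run, $\|y\|^2$ is at most
$$V^2=\sum_{i\le t}y_i^2+\sum_{x\in\mathcal Z_B}Y(x)^2.$$
Since $\mathbb E\max_{\mathcal Z_B}f^2\le M$, we have $\mathbb EV^2\le2T(M+\lambda^2)+2M$. There are at most $M$ draws. So the runs differ with probability at most $M(2\tau+\tau^2\mathbb EV)$, which is at most $\varepsilon'/4$ for large $C_*$.

**Conclusion.** Outside an event of probability $\varepsilon'$, the runs agree and the three events hold. Hence $\mathbb P(\hat x\ne x_g)\le\varepsilon'$, which proves the total variation bound. A call never visits more than $2M$ cubes. By (10), the expected number of visited cubes is at most
$$1+2^dB\cdot O(\Lambda^{3d/(2\alpha)})+2M\varepsilon'=O(\Lambda^{1+3d/(2\alpha)}).$$
Each cube needs at most $2^d$ evaluations. Lemma 2 with the parameters (2) gives the time bounds. ∎

## Appendix D. Proof of Lemma 4 and Theorems 2 and 3 (Regret)

### D.1 Proof of Lemma 4

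Let $K'$ and $K''$ be the covariance matrices of $I_Uf$ and $f-I_Uf$ at the $m$ points. Then $K\preceq2K'+2K''$. The matrix $K'$ has rank at most $2^d$ and trace at most $m$. By Lemma 1(a), $\operatorname{tr}K''\le Cm\rho^{2\alpha}\log(e/\rho)$.

For positive semidefinite $A$ and $A'$, we have $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Apply this with $A=2K'/\lambda^2$ and $A'=2K''/\lambda^2$. ∎

### D.2 Proof of Theorem 2

Let $s_t=\sigma_{t-1}(x_t)$ and $s_t^\star=\sigma_{t-1}(x^\star)$. Both lie in $[0,1]$. As in Russo and Van Roy (2014), we use that $f$ and $f_t$ are independent and identically distributed given $\mathcal H_{t-1}$. In particular, the pair $(s_t,s_t^\star)$ is exchangeable.

**Confidence event.** Let $\beta=C\sqrt{\log T}\ge1$, with $C$ large. We claim that the event
$$E_t=\big\{|f(x)-f_t(x)|\le\beta(\sigma_{t-1}(x)+1/T)\ \text{ for all }x\in\mathcal X\big\}$$
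has probability at least $1-9/T^2$.

By (4), we can choose an inverse polynomial $r$ in $T$ with two properties. Increments of $f$ over distance $r$ have standard deviation at most $T^{-2}$, and their supremum has expectation at most $T^{-3}$. Take an $r$-net of $\mathcal X$ of size polynomial in $T$.

Given $\mathcal H_{t-1}$, the variable $f(x)-f_t(x)$ is $N(0,2\sigma_{t-1}^2(x))$. So $|f-f_t|\le\beta\sigma_{t-1}$ on the net, except with probability $T^{-2}$. Both $f$ and $f_t$ have the prior law. By Markov's inequality, each has an increment larger than $1/(4T)$ over distance $r$ with probability at most $4/T^2$. Finally, $|\sigma_{t-1}(x)-\sigma_{t-1}(x')|$ is at most the posterior standard deviation of $f(x)-f(x')$, which is at most its prior standard deviation. Combining these bounds proves the claim.

Since $f_t(x_t)\ge f_t(x^\star)$, on $E_t$ we have
$$f(x^\star)-f(x_t)\le\beta(s_t+s_t^\star+2/T).\tag{11}$$
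By Cauchy–Schwarz and $\mathbb E\|f\|_\infty^2\le C$, the complement of $E_t$ contributes $O(1/T)$ to the expected regret of round $t$. Using $\mathbb Es_t^\star=\mathbb Es_t$ and Cauchy–Schwarz again,
$$\mathcal R_{\mathcal Z}(T)\le2\beta\Big(T\sum_{t=1}^T\mathbb Es_t^2\Big)^{1/2}+O(\beta).\tag{12}$$

**Reduction to nearly optimal rounds.** Exchangeability gives
$$\mathbb Es_t^2\le\mathbb E\max\{s_t,s_t^\star\}^2\le2\,\mathbb E\big[s_t^2\,\mathbf 1\{s_t^\star\le s_t\}\big].$$
For dyadic $s\in[T^{-1/2},1]$, let $n_s$ be the number of rounds in which $E_t$ holds, $s_t^\star\le s_t$, and $s/2<s_t\le s$. Any other round with $s_t^\star\le s_t$ either has $s_t^2\le1/T$ or violates $E_t$. Thus
$$\sum_t\mathbb Es_t^2\le2\sum_ss^2\,\mathbb En_s+O(1).\tag{13}$$
By (11), every round counted by $n_s$ has $x_t\in S_f(4\beta s)$.

**Counting within a cube.** Let $\rho$ be the largest dyadic number with $\rho^\alpha\le c_2s/\sqrt{\log T}$, where $c_2$ is a small constant. Fix a cube $U$ of side $\rho$. Let $m$ be the number of rounds with $x_t\in U$ and $s_t>s/2$, and let $K$ be the kernel matrix of those points.

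By the chain rule for determinants,
$$\log\det(I+\lambda^{-2}K)=\sum_{i=1}^m\log(1+\tilde\sigma_i^2/\lambda^2),$$
where $\tilde\sigma_i^2$ is the variance at the $i$-th point given only the earlier points of this subsequence. Removing observations cannot decrease a variance, so $\tilde\sigma_i>s/2$. Concavity of the logarithm and Lemma 4 give
$$ms^2\log\Big(1+\frac1{4\lambda^2}\Big)\le2^d\log(1+2T/\lambda^2)+Cm\rho^{2\alpha}\log(e/\rho).$$
Since $s\ge T^{-1/2}$, the last term is at most $Cms^2c_2^2\log(e/c_2)$. For small $c_2$, this is at most half of the left side. Hence $m\le Cs^{-2}\log T$.

**Summing over cubes and scales.** We have shown that $s^2n_s\le C\log T\cdot\mathcal N_f(\rho,4\beta s)$. Lemma 3 gives
$$\mathbb E\,\mathcal N_f(\rho,4\beta s)\le C(\log T)^{3d/(2\alpha)}.$$
There are $O(\log T)$ values of $s$, so (13) is at most $C(\log T)^{2+3d/(2\alpha)}$. Substituting into (12) proves the theorem. ∎

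### D.3 Proof of Theorem 3

(a) Run exact TS and Dyadic-TS with the same $f$ and the same observation noise. While their histories agree, couple their actions maximally given that history, independently of $f$. Apply Theorem 1 to the history of exact TS. It shows that the first disagreement occurs in round $t$ with probability at most $\varepsilon/T$. Sum over $t$.

(b) Dyadic-TS is itself a policy, so Theorem 1 applies to its own history.

(c) The time bound follows from (b). Under the coupling in (a), the regrets on $\mathcal Z_B$ differ by at most
$$2T\,\mathbb E\big[\|f\|_\infty\mathbf 1\{\text{disagreement}\}\big]\le CT\sqrt\varepsilon=C\sqrt T.$$
By (4), replacing $\max_{\mathcal Z_B}f$ by $\max_{\mathcal X}f$ adds at most $CT2^{-aB}=O(1)$. Theorem 2 completes the proof. ∎

## Appendix E. Proof of Lemma 2 (Pointwise Posterior Computations)

The construction combines known tools: nested local expansions (Greengard and Rokhlin, 1987), filtering across scales (Chou et al., 1994), and least-squares sparse inverses (Grote and Huckle, 1997). It rests on a decay estimate, which we prove by the conjugation method of Combes and Thomas (1973).

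### E.1 Decay of the Inverse

A Gaussian kernel of *width* $s$ is $\exp(-\|x-x'\|^2/(2s^2))$.

**Lemma 5.** Consider a nonnegative combination of Gaussian kernels with total weight at most $2$ and widths at most $u$. Let $K$ be its matrix on at most $n$ points. Let $D\succeq\tau^2I$ be diagonal, with $\tau\le1$, and put $\gamma=\log(8n/\tau^2)$. Then
$$\big|[(K+D)^{-1}]_{ij}\big|\le2\tau^{-2}\exp\Big(-\frac{\|x_i-x_j\|}{u\sqrt\gamma}\Big).$$

*Proof.* Take $\theta\in\mathbb R^d$ with $\|\theta\|=1/(u\sqrt\gamma)$, and let $W=\operatorname{diag}(e^{\theta\cdot x_j})$. Let $K_s$ be the matrix of one Gaussian kernel of width $s\le u$, and let $\omega\sim N(0,s^{-2}I)$. Completing the square gives
$$e^{\theta\cdot z}e^{-\|z\|^2/(2s^2)}=e^{s^2\|\theta\|^2/2}\,\mathbb Ee^{i\omega\cdot(z-s^2\theta)}.$$
Thus, for every real vector $b$,
$$b^\top WK_sW^{-1}b=e^{s^2\|\theta\|^2/2}\,\mathbb E\Big[\cos(s^2\omega\cdot\theta)\,\Big|\sum_jb_je^{i\omega\cdot x_j}\Big|^2\Big].$$

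The argument of the cosine is a centered normal variable with variance at most $1/\gamma\le1$. So the cosine is negative with probability at most $e^{-\pi^2\gamma/8}\le\tau^2/(8n)$. The squared modulus is at most $n\|b\|^2$. The expression is therefore at least $-\sqrt e\,\tau^2\|b\|^2/8$.

Sum over the components, and note that $W$ commutes with $D$. This gives $b^\top W(K+D)W^{-1}b\ge\tau^2\|b\|^2/2$, and hence $\|W(K+D)^{-1}W^{-1}\|\le2/\tau^2$. Choose $\theta$ in the direction of $x_i-x_j$ and read off entry $(i,j)$. ∎

### E.2 Multilevel Representation of the Kernel

Let $L$ be the least integer exceeding both $B+\log(2n/(\tau\eta))$ and a sufficiently large constant. Set
$$\delta=e^{-L^3},\qquad p=2L^3,\qquad R=L^4.$$
We write $X\lesssim X'$ for $X\le e^{CL}X'$. Matrix norms are operator norms.

**Reduction to Gaussian kernels.** There is an explicit nonnegative combination of $O(L^6)$ Gaussian kernels that is uniformly within $\delta$ of $k$. For the squared exponential kernel this is immediate.

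For the Matérn kernel, the integrand in (3) is bounded on $|\operatorname{Im}s|<\pi/3$ by $\exp(\nu\operatorname{Re}s-e^{\operatorname{Re}s}/2)/\Gamma(\nu)$, whose integral is $2^\nu$. So the trapezoidal rule with step $c/L^3$ has error at most $\delta/2$. Dropping the terms with $|s|>CL^3$ costs at most $\delta/2$. Evaluating at $x=x'$ shows that the total weight is at most $2$.

Split this combination as $\sum_{\ell=0}^Bk_\ell$ according to width. The part $k_0$ has the widths at least $1$, and $k_B$ has the widths below $2^{1-B}$. For $0<\ell<B$, the part $k_\ell$ has the widths in $[2^{-\ell},2^{1-\ell})$.

**Features.** The *cells* of level $\ell$ are the sets $2^{-\ell}(j+[0,1)^d)$, for $j\in\{0,\dots,2^\ell\}^d$. The distance between two cells is the sup-norm distance between their indices.

For $\ell<B$, give each cell $p^d$ coordinates. Let $x\in\mathcal Z_B$ lie in the cell with center $z$, and put $w=2^\ell(x-z)\in[-\frac12,\frac12]^d$. On the coordinates of that cell, the vector $\psi_\ell(x)$ lists the monomials in $w$ with all exponents below $p$. It is zero elsewhere.

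At level $B$, each cell contains one grid point. It has one coordinate, and $\psi_B(x)$ is the indicator vector of the cell of $x$.

Coordinates inherit the distance of their cells. A matrix has *bandwidth* $r$ if its entries vanish at distances greater than $r$.

Passing to the parent cell replaces each $w_i$ by $w_i/2\pm1/4$. Hence
$$\psi_{\ell-1}(x)=P_\ell\psi_\ell(x),$$
where $P_\ell$ connects each cell only to its parent and has entries of magnitude at most $1$. For $\ell=B$, the columns of $P_B$ are the vectors $\psi_{B-1}(x)$.

**Coefficients.** For $\ell<B$ and cells with centers $z,z'$, consider the entire function
$$(w,w')\mapsto k_\ell(z+2^{-\ell}w,\ z'+2^{-\ell}w').$$
The widths in $k_\ell$ are at least $2^{-\ell}$, so this function is bounded by $2e^{2d}$ on the complex unit polydisc. By Cauchy's estimates, its Taylor coefficients obey the same bound. Discarding the monomials with some exponent at least $p$ causes an error of $O(2^{-p})\le\delta$ on $[-\frac12,\frac12]^{2d}$.

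Let $Q_\ell$ contain the retained coefficients for pairs of cells at distance at most $R$, and zeros elsewhere. Let $Q_B$ contain the values $k_B(x,x')$ for such pairs. For more distant cells, $k_\ell\le2e^{-R^2/8}\le\delta$ if $\ell\ge1$, and no such pairs exist if $\ell=0$.

Each $Q_\ell$ is therefore symmetric with bandwidth $R$, and
$$|\psi_\ell(x)^\top Q_\ell\psi_\ell(x')-k_\ell(x,x')|\le\delta\qquad(x,x'\in\mathcal Z_B).\tag{14}$$
All dimensions, and the norms of $\psi_\ell(x)$, $P_\ell$ and $Q_\ell$, are $\lesssim1$.

The blocks of $P_\ell$ and $Q_\ell$ depend only on the relative positions of the cells. They can be tabulated in time $L^{O(d)}$, using power series arithmetic for each Gaussian kernel.

### E.3 An Exact Recursion

Let $\Psi_\ell$ have columns $\psi_\ell(x_i)$, one for each observation. Fix a query point $x$ and abbreviate $\psi_\ell=\psi_\ell(x)$. Define
$$A_{B+1}=D,\qquad A_\ell=A_{\ell+1}+\Psi_\ell^\top Q_\ell\Psi_\ell,\qquad\kappa_{B+1}=0,\qquad\kappa_\ell=\kappa_{\ell+1}+\Psi_\ell^\top Q_\ell\psi_\ell.$$

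By (14), $A_\ell$ is within $n(B+1)\delta\le\tau^2/2$ of $D$ plus the kernel matrix of $\sum_{j\ge\ell}k_j$. Thus $\|A_\ell^{-1}\|\le2/\tau^2$, and the two inverses differ by $\lesssim\delta$. In the same way, the quantities
$$\tilde\mu=\kappa_0^\top A_0^{-1}y,\qquad\tilde\sigma^2=\sum_{\ell=0}^B\psi_\ell^\top Q_\ell\psi_\ell-\kappa_0^\top A_0^{-1}\kappa_0$$
satisfy
$$|\tilde\mu-\mu(x)|\lesssim\delta\|y\|,\qquad|\tilde\sigma^2-\sigma^2(x)|\lesssim\delta.\tag{15}$$

For $0\le\ell\le B$, set
$$J_\ell=\Psi_\ell A_{\ell+1}^{-1}\Psi_\ell^\top,\qquad h_\ell=\Psi_\ell A_{\ell+1}^{-1}y,$$
$$v_\ell=\psi_\ell-\Psi_\ell A_{\ell+1}^{-1}\kappa_{\ell+1},\qquad G_\ell=I-\Psi_\ell A_\ell^{-1}\Psi_\ell^\top Q_\ell.$$
We have $\|J_\ell\|,\|v_\ell\|,\|G_\ell\|\lesssim1$ and $\|h_\ell\|\lesssim\|y\|$.

In the next calculations we drop the index $\ell$ and write $+$ for $\ell+1$. The definition of $A$ gives
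$$(I+JQ)\Psi A^{-1}=\Psi A_+^{-1}(A_++\Psi^\top Q\Psi)A^{-1}=\Psi A_+^{-1}.$$
It follows that $(I+JQ)G=I$ and $G\Psi A_+^{-1}=\Psi A^{-1}$. Consequently,
$$GJ=\Psi A^{-1}\Psi^\top,\qquad Gh=\Psi A^{-1}y,\qquad Gv=\psi-\Psi A^{-1}\kappa.$$
Since $\Psi_{\ell-1}=P_\ell\Psi_\ell$, we obtain
$$G_\ell=(I+J_\ell Q_\ell)^{-1},\quad J_{\ell-1}=P_\ell G_\ell J_\ell P_\ell^\top,\quad h_{\ell-1}=P_\ell G_\ell h_\ell,\quad v_{\ell-1}=P_\ell G_\ell v_\ell.\tag{16}$$

Next, $A^{-1}-A_+^{-1}=-A_+^{-1}\Psi^\top Q\Psi A^{-1}$. So, for every vector $b$,
$$\kappa^\top A^{-1}b-\kappa_+^\top A_+^{-1}b=v^\top Q\Psi A^{-1}b.$$
For $b=y$, the right side is $v^\top QGh$. For $b=\kappa$, it is $v^\top Q(\psi-Gv)$. We also have $\kappa_+^\top A_+^{-1}(\kappa-\kappa_+)=(\psi-v)^\top Q\psi$. Adding the last two identities gives
$$\kappa^\top A^{-1}\kappa-\kappa_+^\top A_+^{-1}\kappa_+=\psi^\top Q\psi-v^\top QGv.$$
Summing over the levels yields
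$$\tilde\mu=\sum_{\ell=0}^Bv_\ell^\top Q_\ell G_\ell h_\ell,\qquad\tilde\sigma^2=\sum_{\ell=0}^Bv_\ell^\top Q_\ell G_\ell v_\ell.\tag{17}$$

Finally, for $\ell\ge1$, apply Lemma 5 to $\sum_{j\ge\ell}k_j$, with $u=2^{1-\ell}$ and $\gamma\le3L$. Points whose level-$\ell$ cells are at distance greater than $R$ are at least $R2^{-\ell}$ apart. Since $R/(2\sqrt{3L})\ge L^3$, the corresponding entry of $A_\ell^{-1}$ is $\lesssim\delta$ in magnitude. The definition of $G_\ell$ then gives
$$|(G_\ell)_{ij}|\lesssim\delta\quad\text{whenever }i\text{ and }j\text{ are at distance greater than }2R.\tag{18}$$
For $\ell=0$, this statement is vacuous.

### E.4 The Data Structure

We store approximations $\hat J_\ell,\hat h_\ell,\hat G_\ell$ for all levels. At level $B$, we store the exact diagonal matrix $J_B$ and the exact vector $h_B$.

We then follow (16) with one change. Column $i$ of $\hat G_\ell$ is the minimizer of
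$$\|(I+\hat J_\ell Q_\ell)b-\mathbf e_i\|\tag{19}$$
over vectors $b$ supported within distance $2R$ of coordinate $i$. Here $\mathbf e_i$ is the $i$-th standard basis vector.

A query starts from $\hat v_B=\psi_B(x)$ and evaluates (16) and (17) with the stored approximations.

**Accuracy.** The mean is linear in $y$, so assume $\|y\|\le1$. Let $\epsilon_\ell$ be the largest of the errors in $\hat J_\ell$, $\hat h_\ell$ and $\hat v_\ell$. Then $\epsilon_B=0$.

Suppose $\epsilon_\ell\le e^{-L^2}$, and put $F=I+\hat J_\ell Q_\ell$. Since $\|G_\ell\|\lesssim1$ and $L$ is large, $F$ is invertible with $\|F^{-1}\|\lesssim1$. In particular, (19) has a unique minimizer $\hat b$.

Let $b$ be column $i$ of $G_\ell$, and let $b^\circ$ be its restriction to the allowed support. By (18), $\|b-b^\circ\|\lesssim\delta$. Also $\|Fb-\mathbf e_i\|\lesssim\epsilon_\ell$. By minimality,
$$\|F\hat b-\mathbf e_i\|\le\|Fb^\circ-\mathbf e_i\|\lesssim\epsilon_\ell+\delta.$$
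Applying $F^{-1}$ gives $\|\hat b-b\|\lesssim\epsilon_\ell+\delta$. Hence $\|\hat G_\ell-G_\ell\|\lesssim\epsilon_\ell+\delta$, and (16) gives
$$\epsilon_{\ell-1}\le e^{CL}(\epsilon_\ell+\delta).$$

Since $B\le L$, induction yields $\epsilon_\ell\le(2e^{CL})^L\delta\le e^{-L^2}$ at every level, for large $L$. By (15) and (17), both outputs have error $\lesssim e^{-L^2}$. This is at most $e^{-L}\le\eta$.

**Cost of a query.** Cells at distance $r$ have parents at distance at most $\lceil r/2\rceil$. Each $\hat G_\ell$ has bandwidth $2R$. By induction, each $\hat J_\ell$ has bandwidth $2R$, and $\hat v_\ell$ is supported within distance $2R$ of the cell of $x$. A neighborhood of radius $O(R)$ has $O((Rp)^d)=L^{O(d)}$ coordinates. A query therefore takes time $L^{O(d)}$.

**Cost of an insertion.** Insert an observation at $x$, and measure distances from its cell at each level. Suppose the changed entries of $\hat J_\ell$ and $\hat h_\ell$ have all their indices within distance $r_\ell$. We can take $r_B=0$.

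The columns of $I+\hat J_\ell Q_\ell$ change only within distance $r_\ell+R$. Problem (19) uses only the columns within distance $2R$ of $i$. So the columns of $\hat G_\ell$ change only within distance $r_\ell+3R$. The products $\hat G_\ell\hat J_\ell$ and $\hat G_\ell\hat h_\ell$ then change only within distance $r_\ell+5R$. By induction,
$$r_{\ell-1}\le\lceil(r_\ell+5R)/2\rceil\le5R.$$

At each level we thus recompute $L^{O(d)}$ entries. Each needs a local product or a least-squares problem of size $L^{O(d)}$.

With no observations, $\hat J_\ell=0$, $\hat h_\ell=0$ and $\hat G_\ell=I$. We store only the entries that differ from these defaults, in balanced search trees, at a cost per access polynomial in $L$. Initialization therefore needs only the tables of Section E.2. Recording the overwritten entries on a stack lets us undo an insertion within the same time bound. ∎
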